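# No Finite-State Scan Order is Always Better

Claude

*Autonomous unpublished manuscript*

## Abstract

De Sa gave a noiseless convex quadratic on which SGD with replacement is almost surely asymptotically faster than random reshuffling. We show that any scan order can be made to lose, by the widest possible margin. Take any finite-state rule for sampling $n\ge4$ examples, other than uniform sampling with replacement. There is a noiseless convex quadratic on which its almost-sure contraction factor is arbitrarily close to $1$ for every constant step size up to $1/L$, while that of with-replacement sampling at step size $1/L$ is arbitrarily close to $0$. The same holds with random reshuffling in place of with-replacement sampling. Moreover, for $n\ge3$, the contraction factors at step size $1/L$ of finitely many finite-state rules can be set to any values in $(0,1)$, provided each rule can repeat every permutation and no two agree up to time reversal. The dimension is unrestricted.

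## 1 Introduction

Stochastic gradient descent (SGD) needs a rule for choosing its next training example. Random reshuffling, which draws a fresh permutation in each epoch, was long thought to be at least as good as sampling with replacement. De Sa [4, Section 5] refuted this for plain SGD. He gave four convex quadratics on which with-replacement sampling almost surely reaches the optimum in finite time and reshuffling does not.

That example depends on a sequence of nine updates that reshuffling cannot produce, and reshuffling still converges quickly on it. This leaves two hopes. A better-designed sampler, perhaps one that can produce every sequence, might never lose. Failing that, a sampler might at least be reasonably fast whenever with-replacement sampling is very fast. We rule out both for finite-state samplers.

As in [4], a *task* is a noiseless convex quadratic problem: $f_i(w)=\frac12w^\top H_iw$ for $i\in[n]$, with $H_i\succeq0$ and $\sum_iH_i\succ0$. We normalize $L=\max_i\|H_i\|=1$ and put $A_i=I-H_i$. With step size $\alpha\in[0,1]$ and examples $x_1,x_2,\dots$, SGD computes
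$$w_t=A_{x_t}(\alpha)\,w_{t-1},\qquad A_i(\alpha)=(1-\alpha)I+\alpha A_i .$$

**Definition 1.** A *sampler* $P$ is an irreducible Markov chain $(Z_t)$ on a finite set, together with a map from its states onto $[n]$ that gives the output $x_t$.

- Two samplers are *equivalent* if their stationary output laws are equal or are time reversals of each other.
- A sampler is *flexible* if, for every permutation of $[n]$ and every $r$, it has positive probability of outputting that permutation $r$ times in a row.

Flexible samplers include with-replacement sampling with any positive weights, random reshuffling, reshuffling several copies of the dataset, and sampling without immediate repeats. A fixed cyclic order is a sampler but is not flexible.

The *rate* of $P$ on a task is the almost-sure limit
$$\rho_P(\alpha)=\lim_{t\to\infty}\|A_{x_t}(\alpha)\cdots A_{x_1}(\alpha)\|^{1/t}\in[0,1].$$
It equals $\lim_t\|w_t\|^{1/t}$ for almost every $w_0$, so smaller is faster.

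**Theorem 1** (Any Sampler Can Lose). *Let $P$ be a sampler, and let $Q_1,\dots,Q_m$ be flexible samplers, none equivalent to $P$. Suppose that $n\ge4$, or that $n=3$ and $P$ is flexible. For every $\eta\in(0,1)$ there is a task on which*
$$\rho_P(\alpha)\ge1-\eta\quad\text{for all }\alpha\in[0,1],\qquad \rho_{Q_j}(1)\le\eta\quad\text{for all }j.$$

**Theorem 2** (Any Rates Can Occur). *Let $n\ge3$ and $m\ge2$, and let $P_1,\dots,P_m$ be pairwise inequivalent flexible samplers. If $n\ge4$, one of them may instead be a fixed cyclic order. For all $r_1,\dots,r_m,\eta\in(0,1)$ there is a task, with every $f_i$ strongly convex, such that for all $j$,*
$$\rho_{P_j}(1)=r_j\qquad\text{and}\qquad\rho_{P_j}(\alpha)\ge(1-\eta)r_j\quad\text{for all }\alpha\in[0,1].$$

So no nontrivial dimension-free inequality relates the rates of these samplers at step size $1/L$. For instance, on some three-example task, with-replacement SGD asymptotically gains at least a million digits per epoch, while reshuffling needs at least a million epochs per digit at every constant step size up to $1/L$. On another task the roles are exchanged.

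The argument has four parts.

- In Section 2, we build a task that runs a statistical test on the order of its own updates.
- In Section 3, we show that the samplers $Q_j$ are fast on it.
- In Section 4, we show that $P$ is slow on it at every step size in $[0,1]$.
- In Section 5, we deduce both theorems and show that several of their restrictions are needed.

### 1.1 Notation

A *word* $y=y_1\cdots y_t$ is a finite, possibly empty, sequence of examples. Its length is $|y|$ and its reversal is $\bar y$. Subwords are contiguous. For matrices $X_1,\dots,X_n$ we write $X_y=X_{y_t}\cdots X_{y_1}$. We let $P(y)$ be the stationary probability of $y$.

Samplers are run in stationarity. Every state has positive stationary mass, so almost-sure statements hold from any initial state. By the Furstenberg–Kesten and subadditive ergodic theorems [5, 6], the rate exists, is deterministic, and satisfies
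$$\log\rho_P(\alpha)=\inf_{t\ge1}\frac1t\,\mathbf E_P\log\|A_{x_1\cdots x_t}(\alpha)\|.\tag{1}$$
For a standard Gaussian $w_0$ and any matrix $X$, we have $\Pr[\|Xw_0\|<t^{-2}\|X\|]\le t^{-2}$. The Borel–Cantelli lemma then gives the description of the rate in terms of $\|w_t\|$.

Positive constants $c,C$ may change from line to line. They never depend on $\alpha$ or on the large parameter $N$ introduced below.

### 1.2 Related Work

The closest result is De Sa's example [4]. We take from it the almost-sure comparison, the range $\alpha L\le1$, and the idea of making a product of positive semidefinite updates vanish.

Most other comparisons concern expectations. The matrix AM–GM conjecture of Recht and Ré [15] was disproved in [4, 8]. Its small-step version [16] was proved by Peng [14], and Xingtu Liu [9] showed that the step size threshold has order $n^{-1/2}$. Zijian Liu [11] compares worst-case guarantees on smooth convex problems and finds that reshuffling dominates. None of these results compares almost-sure rates on a single task.

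Zehua Liu [10] determined the exponential order by which the expected-norm inequality can fail, using a Gram matrix supported on a path. We also encode walks in a Gram matrix. Our other borrowed tools are the factorization of products through rank-one matrices (see [1]) and truncated creation operators, which make words linearly independent (see [12]). That three projections can already behave wildly under a specially chosen order is known from work of Kopecká and Müller [7], building on a construction of Paszkiewicz.

## 2 Constructing the Task

The main idea is to view the iterate as a weighted sum over paths of a particle on a ring, with each example pushing the particle forward or backward. The ring has two parts. In the *pool*, the particle moves with almost no loss, so SGD makes almost no progress. A long run of pushes in one direction forces it out of the pool and into the *corridor*. The corridor records the examples seen during a crossing, and annihilates the particle unless they look like output of $P$.

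To define the pushes, fix a *coloring* $\chi:[n]\to\mathbb Z_3$. A sequence of examples has a *height* $h_t$, defined up to an additive constant by
$$h_t-h_{t-1}\in\{-1,0,1\},\qquad h_t-h_{t-1}\equiv\chi(x_t)-\chi(x_{t-1})\pmod 3.$$
Increments $+1$ and $-1$ are *forward* and *backward moves*.

A sampler *turns* if both kinds of move have positive probability. It *sprints forward* if its mean increment is nonnegative and it can make arbitrarily many forward moves with no backward move among them. Sprinting backward is the mirror image.

**Proposition 1.** *Suppose that, for some coloring, $P$ turns and each of $Q_1,\dots,Q_m$ sprints forward or backward. If no $Q_j$ is equivalent to $P$, then the conclusion of Theorem 1 holds.*

Sections 2–4 prove this proposition, with the proofs of Lemmas 1–4 deferred to the appendix. Put $\delta=\eta/3$, let $N$ be a sufficiently large multiple of $6$, and set
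$$b=\lfloor N^{1/5}\rfloor,\qquad \ell=N^2,\qquad M=\ell+N,\qquad K=N^8,\qquad \varepsilon=\exp\big(-e^{N^{3/2}}\big).$$

### 2.1 A Ring of Sites

In the pool, a forward move should send the particle strictly to the right, with total weight near $1$. The next lemma shows that this is compatible with positive semidefiniteness.

**Lemma 1.** *There is a probability distribution $(a_j)_{j\ge1}$, supported on $j\equiv1\pmod3$ and satisfying $cj^{-4/3}\le a_j\le Cj^{-4/3}$ there, such that every finite Toeplitz matrix with unit diagonal and off-diagonal entries $a_{|p-q|}$ is positive semidefinite.*

The sites are the elements of $\mathbb Z_M$, and site $p$ has color $p\bmod3$. The corridor is $\{0,\dots,\ell\}$, and its endpoints are the *gates*. The pool is $\{\ell+1,\dots,\ell+N-1\}$. With $o=\ell+N/2$, the sites $o,o+1,o+2$ are the *home* sites.

Let $G^{\rm pool}$ have unit diagonal, entry $a_{|p-q|}$ for distinct pool sites $p,q$, and zeros elsewhere. Let $G^{\rm ring}$ have unit diagonal, entry $1/4$ between neighbors on the ring, entry $\varepsilon$ between $o$ and $o+2$, and zeros elsewhere. We call the pair $\{o,o+2\}$ the *shortcut*. By Lemma 1 and diagonal dominance,
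$$G=(1-\delta)G^{\rm pool}+\delta G^{\rm ring}\succeq\tfrac{\delta}{4}I.$$
So $G$ is the Gram matrix of a basis $(\phi_p)$ of unit vectors in $\mathbb R^M$. Its entries lie in $[0,1]$, and distinct sites of the same color have orthogonal vectors.

### 2.2 A Test Between Two Gates

**Lemma 2.** *Suppose that no $Q_j$ is equivalent to $P$. For large $N$ there is a set of words of length $\ell-1$, closed under reversal, that has probability at most $e^{-cN^2}$ under $P$ and at least $1-e^{-cN^2}$ under every $Q_j$.*

Call these words *foreign*. Let $\mathcal Z$ be the set of words of length at most $K$ that have a foreign subword.

**Lemma 3.** *There are symmetric matrices $0\preceq B_1,\dots,B_n\preceq I$, distinct unit vectors $u,v$, and a number $\kappa=e^{-CK^2}$ such that, for all $g,g'\in\{u,v\}$:*

1. *$g^\top B_yg'\ge0$ for every word $y$;*
2. *$g^\top B_yg'=0$ if $g\ne g'$ and $y\in\mathcal Z$;*
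3. *$g^\top B_yg'\ge\kappa$ if $|y|\le K$ and $y\notin\mathcal Z$.*

### 2.3 The Matrices

Define
$$A_i=\sum_{p\equiv\chi(i)}\phi_p\phi_p^\top\otimes D_{p,i},\qquad
D_{p,i}=\begin{cases}uu^\top&p=0,\\ B_i&0<p<\ell,\\ vv^\top&p=\ell,\\ I&p\text{ in the pool.}\end{cases}$$
The vectors $\phi_p$ in each sum are orthonormal and do not span $\mathbb R^M$. Hence $0\preceq A_i\preceq I$ and $A_i$ is singular. So $H_i=I-A_i$ is positive semidefinite with norm $1$.

For a word $x$ of length $t$, expanding the product gives
$$A_x(\phi_{p_0}\otimes\xi)=\sum_{p_1,\dots,p_t}\Big(\prod_{s=1}^tG_{p_sp_{s-1}}\Big)\,\phi_{p_t}\otimes D_{p_t,x_t}\cdots D_{p_1,x_1}\xi,\tag{2}$$
where the sum is over *paths* with $p_s\equiv\chi(x_s)\pmod 3$.

Consider a path that avoids the shortcut and whose $G$-factors are all nonzero. The support of $G$ imposes two rules on $p_1,\dots,p_t$:

- **(R1)** A step with an endpoint in the corridor moves along the ring by exactly $h_s-h_{s-1}$.
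- **(R2)** A step within the pool has a displacement with the same sign as $h_s-h_{s-1}$, where zero means staying put.

## 3 The Samplers $Q_j$ are Fast

Fix $Q=Q_j$. We may assume that $Q$ sprints forward. Indeed, the reflection $p\mapsto\ell-p$ negates colors, exchanges the gates, and preserves $G$ except for the location of the shortcut, which plays no role in this section.

Call a word $x_1\cdots x_t$ with $t\le K$ *fatal* if all its subwords of length $\ell-1$ are foreign and there are times $s_1<s_2$ such that:

- $h$ is nondecreasing on $[s_1,s_2]$ and rises by $N$ there;
- $h_s\le h_{s_1}$ for all $s\le s_1$, and $h_1\le h_{s_1}-\ell$;
- $h_s\ge h_{s_2}$ for all $s\ge s_2$, and $h_t\ge h_{s_2}+\ell$.

**Statement 1.** *If $x$ is fatal, then $\|A_x\|\le\sqrt\varepsilon$.*

*Proof.* Take a path in (2) with nonzero $G$-factors that avoids the shortcut. The pool has only $N-1$ sites, so by (R2) the path is in the corridor at some time $s\in[s_1,s_2]$.

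After time $s$, the height never falls below $h_s$, and it eventually gains at least $\ell$. By (R1), the path stays in the corridor until it reaches $\ell$. Tracing backward from $s$ in the same way, it stays in the corridor until it reaches $0$.

So there are times $r_0<r_1$ with $p_{r_0}=0$, $p_{r_1}=\ell$, and $0<p_r<\ell$ in between. The word $y=x_{r_0+1}\cdots x_{r_1-1}$ has length at least $\ell-1$, so $y\in\mathcal Z$. The term of this path therefore contains the factor $vv^\top B_yuu^\top=0$.

Every surviving term of (2) uses the shortcut, so $\|A_x(\phi_p\otimes\xi)\|\le M^K\varepsilon\|\xi\|$. For $w=\sum_p\phi_p\otimes\xi_p$, the bound $G\succeq\delta I/4$ gives $\sum_p\|\xi_p\|\le2\sqrt{M/\delta}\,\|w\|$. Thus $\|A_x\|\le2\sqrt{M/\delta}\,M^K\varepsilon\le\sqrt\varepsilon$ for large $N$. ∎

**Statement 2.** *Under $Q$, the word $x_1\cdots x_K$ has a fatal prefix with probability at least $e^{-CN}$.*

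*Proof.* Since $Q$ sprints and has finitely many states, its chain has a closed walk $\Gamma$ with at least one forward move and no backward move.

Let $T=\ell^3$. For large $N$,
$$\Pr[h_T-h_0\ge\ell]\ge1/3.$$
If the mean increment is positive, this follows from the ergodic theorem. If it is zero, the Markov chain central limit theorem [2, §I.16] says that $(h_T-h_0)/\sqrt T$ tends to a centered Gaussian. Its variance is a positive multiple of the mean square height change over an excursion from a fixed state. For a state on $\Gamma$, that change is nonzero with positive probability. Since $\ell/\sqrt T\to0$, the probability tends to $1/2$.

Call a stretch of the chain an *approach* if it gains height at least $\ell$ and ends at its maximum. Call it a *departure* if it gains at least $\ell$ and starts at its minimum. When $h_T-h_0\ge\ell$, some initial segment of $[0,T]$ is an approach and some final segment is a departure. By pigeonholing and stationarity, there are lengths $T_1,T_2\le T$ and a state $z$ such that:

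- the first $T_1$ transitions of the stationary chain form an approach with probability at least $1/(3T)$;
- the first $T_2$ transitions from $z$ form a departure with probability at least $1/(3T)$.

Now require the chain to perform, in order, an approach of length $T_1$, a shortest route to the start of $\Gamma$, $3N$ laps of $\Gamma$, a shortest route to $z$, and a departure of length $T_2$. By the Markov property this has probability at least $e^{-CN}$. It uses at most $2T+CN\le K$ letters.

Let $h^*$ be the height when the laps begin. Let $s_1$ and $s_2$ be times during the laps at heights $h^*+N$ and $h^*+2N$. For large $N$, both connecting routes have length at most $N$, so the three height conditions hold. Finally, some subword of length $\ell-1$ fails to be foreign with probability at most $Ke^{-cN^2}$, which is negligible compared with $e^{-CN}$. ∎

All the $A_i$ are contractions, so (1) and the two statements give
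$$\log\rho_Q(1)\le\frac{e^{-CN}}{K}\log\sqrt\varepsilon=-\frac{e^{N^{3/2}-CN}}{2K}\longrightarrow-\infty .$$
Hence $\rho_{Q_j}(1)\le\eta$ for all $j$ once $N$ is large. In particular the $A_i$ have no common nonzero fixed vector. So $\sum_iH_i\succ0$, as a task requires.

## 4 Tuning the Step Size Does Not Rescue $P$

If $\alpha\le\delta$, then $A_i(\alpha)\succeq(1-\delta)I$, and so $\rho_P(\alpha)\ge1-\delta$. From now on let $\alpha\in[\delta,1]$.

### 4.1 A Sum with No Cancellation

We expand $A_x(\alpha)$ as in (2), but now each letter is either skipped or kept. A skipped letter leaves the particle in place and has weight $1-\alpha$. A kept letter $x_s$ takes it to a site $p_s\equiv\chi(x_s)$ and has weight $\alpha G_{p_sp_{s-1}}$. A path now includes these choices. Its *weight* is the product of its step weights.

The *signal* of a path is $u^\top Xu$, where $X$ is the ordered product of the matrices $D_{p_s,x_s}$ over the kept steps. Choose $\omega$ with $\omega^\top\phi_p=1$ for all $p$. Then
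$$\|\omega\|\,\|A_x(\alpha)\|\ \ge\ (\omega\otimes u)^\top A_x(\alpha)(\phi_{p_0}\otimes u)=\sum_{\text{paths}}\text{weight}\times\text{signal}.\tag{3}$$

Suppose that $\nu$ kept steps of a path land on gates. The gate matrices have rank one, so the signal is a product of $\nu+1$ numbers $g^\top B_yg'$ with $g,g'\in\{u,v\}$. Each $y$ lists the letters kept at interior corridor sites during one of the intervals into which the gate visits divide the path. By Lemma 3, every term of (3) is nonnegative. We may therefore bound the sum from below by any family of paths we choose.

### 4.2 Paths that Return Home

The particle is *at home at time $s$* if it is on the home site of color $\chi(x_s)$. We start it at home at time $0$. Call a time $s$:

- *easy* if steps $s+1,\dots,s+b$ include both a forward and a backward move;
- *hard* if it is not easy, but $x_{s+1}\cdots x_{s+K}$ has no foreign subword and $h_r\equiv h_s\pmod M$ for some $r\in(s,s+K]$;
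- *bad* otherwise.

For each type we describe an *episode*, a family of paths that leave home at time $s$ and are all at home at one later time.

**Easy times.** The episode lasts $b$ steps. Choose times $r_+,r_-\in(s,s+b]$ of a forward and a backward move. Keep the letters at those of the times $r_+-1,\ r_+,\ r_--1,\ r_-,\ s+b$ that exceed $s$. Allow every other letter to be kept or skipped. The factors $\alpha$ and $1-\alpha$, summed over these patterns, contribute at least $\delta^5$.

Fix a pattern. It determines the color of the particle at each time, and hence the direction of each jump. The jump at $r_+$ is to the right, and the jump at $r_-$ is to the left. Let every other jump have any length $j\le N/(10b)$ with $j\equiv1\pmod3$. In the pool, such a jump has $G$-factor at least $(1-\delta)a_j$. By Lemma 1,
$$\Big(\sum_{j\le N/(10b)}a_j\Big)^b\ge1-Cb\,(b/N)^{1/3}\ge\tfrac12 .$$

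Let $J$ be the net displacement of these jumps, so $|J|\le N/10$. Let $\Delta\in[-2,2]$ be the displacement from the initial home site to the final one. Comparing colors shows that $3$ divides $\Delta-J$. We can therefore choose the two remaining lengths $j_+,j_-\equiv1\pmod3$ with $j_+-j_-=\Delta-J$, one equal to $1$ and the other at most $N/10+3$.

The resulting path travels a total distance of at most $N/5+4$. So it stays in the pool, and it ends at home. For large $N$, the episode has total weight at least
$$c\,\delta^5N^{-4/3}(1-\delta)^b\ge(1-\delta)^{2b}.$$

**Hard times.** Keep every letter, and follow the ring by $p_r=p_s+h_r-h_s \bmod M$ until the first $r>s$ with $p_r=p_s$. This path has weight at least $(\delta^2/4)^K$ and makes at most $K$ gate visits. Every word that it reads during a stay in the interior of the corridor is a subword of $x_{s+1}\cdots x_{s+K}$, and so lies outside $\mathcal Z$.

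**Bad times.** Keep $x_{s+1}$ and step to the home site of its color, using the shortcut if needed. The weight is at least $\delta^2\varepsilon$.

Concatenate episodes, starting from time $0$. Their endpoints depend only on the sequence of examples. Every factor $g^\top B_yg'$ in the signal of a resulting path has $y$ either empty or read within one hard episode. By Lemma 3, each factor is at least $\kappa$. Charging one such factor to each gate visit, a hard episode contributes at least $(\kappa\delta^2/4)^K\ge e^{-CK^3}$.

So at every episode endpoint $t$, (3) gives
$$\log\|A_{x_1\cdots x_t}(\alpha)\|\ge2t\log(1-\delta)-CK^3\,\#\{\text{hard }s<t\}-\log\tfrac1{\delta^2\varepsilon}\,\#\{\text{bad }s<t\}-\log\tfrac{\|\omega\|}{\kappa}.$$
Dividing by $t$ and applying the ergodic theorem,
$$\log\rho_P(\alpha)\ge2\log(1-\delta)-CK^3\Pr[0\text{ is hard}]-\log\tfrac1{\delta^2\varepsilon}\,\Pr[0\text{ is bad}].\tag{4}$$

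### 4.3 Hard and Bad Times are Rare

Since $P$ is irreducible and turns, from any state it makes both kinds of move within $C$ steps with probability at least $c$. Hence $\Pr[0\text{ is hard}]\le Ce^{-cb}$. For bad times we need one more estimate.

**Lemma 4.** *For any sampler and large $N$, the probability that $h_r\not\equiv h_0\pmod M$ for all $1\le r\le K$ is at most $e^{-cN^4}$.*

Lemmas 2 and 4 give $\Pr[0\text{ is bad}]\le Ke^{-cN^2}+e^{-cN^4}$. Recall that $K$ is polynomial in $N$ and that $\log(1/\varepsilon)=e^{N^{3/2}}$. The last two terms of (4) therefore tend to $0$, uniformly in $\alpha$. For large $N$ we get $\rho_P(\alpha)\ge(1-\delta)^3\ge1-\eta$. Together with Section 3, this proves Proposition 1. ∎

## 5 Any List of Rates Can Occur

*Proof of Theorem 1.* Consider any surjective coloring. Repeating a permutation sorted by color produces forward moves and no backward ones, and repeating its reversal does the opposite. So every flexible sampler turns, and it sprints in a direction compatible with its mean increment. If $P$ is flexible, Proposition 1 applies at once.

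Otherwise $n\ge4$. The sampler $P$ can output some word $i\,j\cdots j\,i'$ with $i\ne j$ and $i'\ne j$. Give $i$ and $i'$ color $0$, give $j$ color $1$, and give all remaining examples color $2$. This coloring is surjective and $P$ turns, so Proposition 1 applies again. ∎

*Proof of Theorem 2.* Choose a positive $\eta'<\min\{\eta,\ \min_jr_j,\ 1-\max_jr_j\}$. For each $j$, apply Theorem 1 with tolerance $\eta'$, with $P=P_j$, and with the other samplers as the fast ones. If a fixed cyclic order is among the fast ones, use Proposition 1 instead, with a surjective coloring that sorts this order. Call the resulting matrices $A_i^{(j)}$ and their rates $\rho^{(j)}$. Set
$$\theta_j=r_j\big/\rho^{(j)}_{P_j}(1)\in[r_j,1),\qquad A_i=\bigoplus_{j=1}^m\theta_jA_i^{(j)}.$$
Each $A_i$ is singular, positive semidefinite and of norm less than $1$. So $L=1$ and each $f_i$ is strongly convex.

The rate on a direct sum is the largest of the rates on its blocks. At $\alpha=1$, the sampler $P_j$ has rate $r_j$ on block $j$ and at most $\eta'<r_j$ on every other block. Thus $\rho_{P_j}(1)=r_j$.

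For general $\alpha$, the update on block $j$ is $(1-\alpha+\alpha\theta_j)A_i^{(j)}(\beta)$, where $\beta=\alpha\theta_j/(1-\alpha+\alpha\theta_j)\in[0,1]$. Hence $\rho_{P_j}(\alpha)\ge\theta_j(1-\eta')\ge(1-\eta)r_j$. ∎

Theorem 1 has two further consequences. First, direct sums let it handle finitely many slow samplers at once. For $n\ge4$, taking all fixed orders makes shuffle-once SGD slow, whichever permutation it draws.

Second, the separation does not need finite termination. By (1), rates are upper semicontinuous in $\alpha$. So $\rho_{Q_j}(\alpha)\le2\eta$ also holds for all $\alpha<1$ sufficiently close to $1$, where every update is invertible.

### 5.1 Why the Restrictions are There

For any nonempty word $y$ with $P(y)>0$, equation (1) implies
$$\rho_P(1)\le\|A_y\|^{P(y)/|y|}.\tag{5}$$

**Equivalent samplers cannot be separated.** Since $A_{\bar y}(\alpha)=A_y(\alpha)^\top$, equation (1) gives them the same rate on every task.

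**The fast samplers need some hypothesis.** Let $Q$ repeat the sweep $1,\dots,n,n,\dots,1$, and put $y=12\cdots n$. The product over one period is $A_y^\top A_y$, so $\rho_Q(1)=\|A_y\|^{1/n}$. By (5), every flexible $P$ satisfies $\rho_P(1)\le\rho_Q(1)^{P(y)}$. So Theorem 1 fails for this $Q$.

**Arbitrary step size schedules cannot be covered.** Run reshuffling with step size $1$ on the first example of each epoch and $0$ on the rest. This is with-replacement SGD slowed down by a factor of $n$.

**The speedup cannot hold in expectation.** Apply (5) to a word $y$ that contains every example. If $\rho_P(1)\to1$, then $\|A_y\|\to1$. Since $\|w-A_iw\|^2\le\|w\|^2-\|A_iw\|^2$, some unit vector is then nearly fixed by every $A_i$. So the mean $\bar A$ of the $A_i$ has norm tending to $1$. Uniform with-replacement sampling has $\mathbf E[w_t]=\bar A^tw_0$, so its expected error decays slowly for almost every $w_0$.

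## 6 Conclusion

De Sa's almost-sure separation is not special to random reshuffling. With at least four examples, every finite-state scan order is arbitrarily slow on some noiseless convex quadratic on which another is arbitrarily fast. A theorem that ranks flexible scan orders by almost-sure rate must therefore restrict the tasks or the step size.

Our tasks have enormous dimension, and their rates emerge only after extremely long runs, so they do not predict behavior in practice. We leave open the case $n=2$, step sizes above $1/L$, and the set of rates attainable in a fixed dimension.

## References

[1] J. M. Altschuler and P. A. Parrilo. Lyapunov exponent of rank one matrices: Ergodic formula and inapproximability of the optimal distribution. arXiv:1905.07531, 2019.

[2] K. L. Chung. *Markov Chains with Stationary Transition Probabilities*, 2nd ed. Springer, 1967.

[3] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

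[4] C. De Sa. Random reshuffling is not always better. *NeurIPS*, 2020.

[5] H. Furstenberg and H. Kesten. Products of random matrices. *Ann. Math. Statist.* 31, 1960.

[6] J. F. C. Kingman. Subadditive ergodic theory. *Ann. Probab.* 1, 1973.

[7] E. Kopecká and V. Müller. A product of three projections. *Studia Math.* 223, 2014.

[8] Z. Lai and L.-H. Lim. Recht–Ré noncommutative arithmetic-geometric mean conjecture is false. *ICML*, 2020.

[9] Xingtu Liu. Why and when does random reshuffling beat SGD? arXiv:2612.12053, 2026.

[10] Zehua Liu. A graph-theoretic approach to matrix AM–GM: Counterexamples and sharp exponential bounds. arXiv:2611.07649, 2026.

[11] Zijian Liu. Random reshuffling dominates stochastic gradient descent. *COLT*, 2026.

[12] S. McCullough. Factorization of operator-valued polynomials in several non-commuting variables. *Linear Algebra Appl.* 326, 2001.

[13] Z. Nehari. *Conformal Mapping*. McGraw-Hill, 1952.

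[14] B. Peng. A resolution of the SS–RS–GD inequalities. arXiv:2607.22620, 2026.

[15] B. Recht and C. Ré. Beneath the valley of the noncommutative arithmetic-geometric mean inequality: Conjectures, case-studies, and consequences. arXiv:1202.4184, 2012.

[16] C. Yun, S. Sra, and A. Jadbabaie. Can single-shuffle SGD be better than reshuffling SGD and GD? arXiv:2103.07079, 2021.

## A Proofs of Lemmas

### A.1 Proof of Lemma 1

Let
$$\psi(z)=\gamma\int_0^z(1-s^3)^{-2/3}\,ds,$$
with $\gamma>0$ chosen so that $\psi(1)=1$. By the Schwarz–Christoffel formula [13, Chapter V], $\psi$ maps the unit disk onto the triangle whose vertices are the cube roots of unity. In particular, $\operatorname{Re}\psi\ge-1/2$.

Let $a_j$ be the Taylor coefficients of $\psi$. The nonzero ones are
$$a_{3k+1}=\frac{\gamma}{3k+1}\binom{k-1/3}{k}\asymp(k+1)^{-4/3}.$$
They are positive and sum to $\psi(1)=1$, so the series converges on the closed disk. The Toeplitz matrices in the lemma have the quadratic form
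$$\xi\mapsto\frac1{2\pi}\int_0^{2\pi}\Big|\sum_p\xi_pe^{\mathrm ip\theta}\Big|^2\big(1+2\operatorname{Re}\psi(e^{\mathrm i\theta})\big)\,d\theta,$$
which is nonnegative. ∎

### A.2 Proof of Lemma 2

The output laws $P,Q_j$ and their time reversals $\bar P,\bar Q_j$ are ergodic. Distinct ergodic measures are mutually singular, so $P+\bar P=Q_j+\bar Q_j$ would force $Q_j\in\{P,\bar P\}$. Hence there is a word $z_j$ with
$$\Delta_j=|P(z_j)+P(\bar z_j)-Q_j(z_j)-Q_j(\bar z_j)|>0.$$
For a word $y$ of length $\ell-1$, let $F_j(y)$ be the frequency of $z_j$ in $y$ plus the frequency of $\bar z_j$ in $y$. Take the set of $y$ for which $|F_j(y)-P(z_j)-P(\bar z_j)|>\Delta_j/2$ for some $j$. It is closed under reversal, because $F_j(\bar y)=F_j(y)$.

For a finite irreducible chain, the probability that a time average of length $k$ deviates from its stationary mean by a fixed amount is exponentially small in $k$ [3, §3.1]. Applying this to the chain of $|z_j|$ consecutive states gives both probability bounds. ∎

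### A.3 Proof of Lemma 3

Take an orthonormal basis consisting of a vector $e_s$ for each word $s$ with $|s|\le K$, and one more vector $e_*$. Let $R_ie_s=e_{si}$ when $|s|<K$, and let $R_i$ annihilate the other basis vectors. Put
$$S_i=I+\tfrac12(R_i+R_i^\top),\qquad u_0=e_\emptyset .$$
Then $0\preceq S_i\preceq2I$. Also $S_i\ge I$ entrywise, and the column sums of $S_i$ are at most $2$. In particular, $u_0^\top S_yu_0\ge1$ for every $y$.

For $|y|\le K$, the vector $S_yu_0$ is $2^{-|y|}e_y$ plus a combination of the $e_s$ with $|s|<|y|$. So the triangular system
$$\zeta^\top S_yu_0=\mathbf 1[y\notin\mathcal Z]\qquad(|y|\le K)$$
has a solution $\zeta\perp e_*$. It satisfies $|\zeta_y|\le2^K(1+2^K\max_{|s|<|y|}|\zeta_s|)$ and has at most $n^{K+1}$ coordinates. Hence $\|\zeta\|\le e^{CK^2}$.

Put $v_0=\zeta+\lambda e_*$, where $\lambda^2=1+2^K\|\zeta\|^2$. For $|y|\le K$, using that $\mathcal Z$ is closed under reversal,
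$$v_0^\top S_yu_0=u_0^\top S_yv_0=\mathbf 1[y\notin\mathcal Z],\qquad v_0^\top S_yv_0=\lambda^2+\zeta^\top S_y\zeta\ge1 .$$
Finally, set
$$B_i=\tfrac14S_i\otimes S_i,\qquad u=u_0\otimes u_0,\qquad v=\frac{v_0\otimes v_0}{\|v_0\|^2}.$$
For every word $y$, each number $g^\top B_yg'$ is a positive multiple of the square of the corresponding number for $S_y,u_0,v_0$. This gives properties 1 and 2. It also gives property 3, with lower bound $4^{-K}\|v_0\|^{-4}\ge e^{-CK^2}$. ∎

### A.4 Proof of Lemma 4

The pair $(Z_t,\ h_t\bmod M)$ is a Markov chain with at most $CM$ states. The stationary law of $Z_t$ times the uniform law on $\mathbb Z_M$ is stationary for it, and gives every state mass at least $c/M$. So the state space splits into closed irreducible classes. By Kac's formula, every mean return time is at most $CM$.

Suppose $y\to y'$ is a possible transition. Each excursion from $y$ begins with this transition with probability at least $c$. By Wald's identity, the mean time to reach $y'$ from $y$ is at most $CM$. Summing along shortest routes, all mean hitting and return times within a class are at most $CM^2$.

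By Markov's inequality, in each block of $2CM^2$ steps the chain visits its initial state with conditional probability at least $1/2$. The probability of no return within $K$ steps is therefore at most $2^{-\lfloor K/(2CM^2)\rfloor}\le e^{-cN^4}$. ∎
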